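# Debiased case-only estimators of hazard ratios under unmeasured confounding and the minimax price of a baseline hazard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayakawa and Asai proposed to make hazard ratios interpretable by giving up the unspecified baseline hazard of the Cox model. We determine what this buys when treatment is switched repeatedly and confounders are unmeasured. Each subject has at most one event and a time-invariant multiplicative frailty with an arbitrary distribution. Hazard ratios are common to all subjects. The treatment process is not modeled: it may be nonstationary and may depend on the frailty in any way. Let $N$ be an effective number of switches per subject, defined through the observable discordance between current and recent treatment among cases. Let $V\le1$ bound both the variation of the unmodeled log-hazard over time and the probability of dropout. For bounded regressors and parameters and a fixed discordance level, we construct an estimator whose error with $n$ subjects is $O(n^{-1/2}+V/N+e^{-c\sqrt N})$. For a binary treatment and a sufficiently small fixed discordance level, this is the minimax rate up to the value of $c$. In that setting, the number of switches necessary and sufficient for root-$n$ estimation is of order $(\ln n)^2$ when $V=0$, but of order $\sqrt n$ when $V>0$ is fixed.

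**Keywords:** survival analysis; hazard ratio; unmeasured confounding; frailty; case-crossover design; minimax rate

## I. Introduction

A hazard ratio estimated from a population mixes the effect of treatment on each subject with the selection of frail subjects out of the risk set [2–4]. An unspecified baseline hazard can absorb this selection, so that very different individual mechanisms produce the same data [4, 5]. For observational studies with dynamic treatment, Hayakawa and Asai [1] therefore proposed a hazard model with no baseline hazard and developed debiased estimators for it. They assume that every confounder is measured or is described by a correctly specified latent-variable model. They point to identifiability as the obstacle to richer latent structures, and to experiments as the remedy for unmeasured confounding. This leaves open the question on which the value of the proposal depends. If neither the latent factors nor the assignment of treatment is modeled, how much does one gain by giving up the baseline hazard?

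Existing methods do not answer this question. Classical identification results for frailty models require the frailty to be independent of the regressors [6], or require a mixed proportional hazard model for treatment as well [7]. The case-crossover design [8, 9] compares each case with its own past. Its validity rests on a rare outcome and on restrictions on trends and serial dependence in treatment [10, 11]. The case-series method of Farrington *et al.* [12] allows the event to curtail exposure, but is also designed for rare events. Multiplicative fixed effects can be eliminated under unrestricted feedback when outcomes are observed repeatedly [13, 14], and Bonhomme *et al.* [15] characterized all such moment conditions for duration models with multiple spells. A single terminal event offers no second spell for comparison.

The present study answers the question for subjects who switch treatment repeatedly. We assume a common hazard ratio, bounded regressors and parameters, and a multiplicative frailty. With $N$ effective switches per subject, no unmodeled time dependence and no dropout, unmeasured confounding leaves an ambiguity of at most order $e^{-c\sqrt N}$ in the log-hazard ratio. An unknown baseline hazard whose logarithm has variation $V\le 1$ adds an ambiguity of at most order $V/N$. For a binary treatment, we show that both terms are unavoidable, up to the value of $c$, by constructing processes that have different hazard ratios and exactly the same observed distribution. One explicit estimator attains both terms. We are not aware of earlier published results that give these rates.

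Several ingredients are borrowed. The time scale of our estimator is that of accelerated failure time models with time-dependent covariates [16]. With one control window, our score is a single-event analogue of quasi-differencing [13, 14]. The weights on several windows are those of Richardson extrapolation. Approximate moment conditions with rapidly vanishing bias were developed for panel data without feedback by Dhaene and Weidner [17] and by Beyhum *et al.* [18], who also use polynomial interpolation. The square root in our exponent reflects the classical fact that $x^N$ can be approximated by polynomials of degree of order $\sqrt N$ [19].

Section II A introduces the model, and section II B states the main result (Proposition 1). Section II C constructs the estimator (Propositions 2 and 3), section II D treats smooth baseline hazards (Proposition 4), and section II E summarizes the computation. Section III gives the two constructions behind the lower bound (Propositions 5 and 6). Section IV discusses implications and limitations. The proofs and a table of notation are in the Appendix.

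## II. Theories and Methods

### A. Exponential hazard model with unrestricted latent factors

We observe $n$ independent and identically distributed subjects during the period $[0,1]$. Each subject has a right-continuous process $X_t\in\mathbf R^p$ with left limits and $\|X_t\|\le1$. Its coordinates are treatment indicators and, possibly, features of frequently changing covariates. The leading case is a single binary treatment, $X_t=A_t\in\{0,1\}$. The parameter space is $\Theta=\{\theta:\|\theta\|\le R\}$ with $R\ge1$, and we put $\kappa=e^R$.

Each subject also has an unobserved frailty $Z\in[0,\infty)$, an unobserved process $B_t$ with $B_0=0$, and a censoring time $C\in(0,1]$. The paths $X$ and $B$ describe the course that the subject follows for as long as no event occurs.

**Assumption 1 (structural hazard model).** *For some $\theta^*\in\Theta$, the hazard of the subject is*

$$\lambda_t=Z\exp(\theta^{*\prime}X_t+B_t).\tag{1}$$

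*More precisely, $T=\inf\{t\le1:\int_0^t\lambda_s\,ds\ge\xi\}$, where $\inf\emptyset=\infty$ and $\xi$ is a unit exponential variable independent of $(Z,X,B,C)$.*

The data of a subject are $D=(T\wedge C,\ \mathbf 1\{T\le C\},\ X_{[0,T\wedge C]})$.

**Assumption 2 (bounded drift and dropout).** *For some $V\in[0,1]$, the total variation of $B$ on $[0,1]$ is almost surely at most $V$, and $P(C<1)\le V$.*

**Assumption 3 (discordance among cases).** *For some $h\in(0,1/8]$ and $\rho\in(0,1]$, the smallest eigenvalue of*

$$\Delta(h)=\mathrm E\left[\mathbf 1\{T\le C,\ \tfrac14\le T\le\tfrac34\}\,\frac1h\int_0^h(X_T-X_{T-v})(X_T-X_{T-v})'\,dv\right]\tag{2}$$

*is at least $\rho$.*

We call $\rho$ the discordance level and $N=\rho/h$ the effective number of switches. The class of data-generating processes satisfying Assumptions 1–3 is denoted by $\mathcal P(\rho,h,V)$.

**Remark 1-1.** No independence is assumed among $Z$, $X$, $B$ and $C$. Treatment may follow any trend and may depend on the frailty and on the entire past. Dropout may be informative. The frailty absorbs any number of measured or unmeasured time-invariant risk factors, and it need not have any finite moment. The event need not be rare.

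**Remark 1-2.** The case $V=0$ is the principle of Ref. [1] imposed on each subject: there is no baseline hazard. For $V>0$, the process $B$ can represent a log-baseline hazard, aging, or an unrecorded comorbidity. If the potential follow-up period differs among subjects and is known at enrollment, it can be used as that subject's unit of time. The resulting factor is absorbed in $Z$, so such administrative censoring does not count as dropout.

**Remark 1-3.** Assumption 3 involves only observed quantities. To interpret $N$, suppose that a binary treatment switches with an intensity between $\nu_1$ and $\nu_2$ given its own past. Suppose also that the density of an observed event, given the treatment path, is at least $f_0$ on $[1/4,3/4]$. The probability of exactly one switch in an interval of length $v$ is at least $\nu_1ve^{-\nu_2v}$. Hence

$$\Delta(h)\ge\frac{f_0\nu_1h}{4e}\qquad\text{for }h\le\min(1/\nu_2,1/8).\tag{3}$$

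When $f_0$ and $\nu_2/\nu_1$ are fixed and $\nu_2\ge8$, we can thus keep $\rho$ fixed and take $N$ proportional to the expected number of switches.

### B. Causal inference without measured confounders

When the other terms of Eq. (1) are held fixed, turning on the $k$th treatment multiplies the subject's own hazard by $e^{\theta_k^*}$. This is the individual-level hazard ratio, and it involves no comparison between different risk sets.

Let $\Theta_I$ be the *identified set*. It consists of all $\theta\in\Theta$ for which some process satisfying Assumptions 1 and 2, with parameter $\theta$, produces the actual distribution of $D$. We write $a\lesssim b$ if $a\le cb$ for a constant $c$ depending only on $p$ and $R$.

**Proposition 1 (identification and minimax rate).** *There are positive constants $c_1,c_2,N_0$, depending only on $p$ and $R$, and an absolute constant $\rho_0>0$, such that the following statements hold for all $n\ge1$, $V\in[0,1]$ and $N=\rho/h\ge N_0$.*

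*(a) For every process in $\mathcal P(\rho,h,V)$,*

$$\operatorname{diam}\Theta_I\lesssim\frac VN+e^{-c_1\sqrt N},\tag{4}$$

*and the estimator $\widehat\theta$ of section II C, which does not use the value of $V$, satisfies*

$$\mathrm E\|\widehat\theta-\theta^*\|\lesssim\frac1{\rho\sqrt n}+\frac VN+e^{-c_1\sqrt N}.\tag{5}$$

*(b) Let $X$ be a single binary treatment and let $\rho\le\rho_0$. Then some process in $\mathcal P(\rho,h,V)$ has $\operatorname{diam}\Theta_I\gtrsim V/N+e^{-c_2\sqrt N}$, and every estimator $\widetilde\theta$ satisfies*

$$\sup_{\mathcal P(\rho,h,V)}\mathrm E|\widetilde\theta-\theta^*|\gtrsim\frac1{\sqrt n}+\frac VN+e^{-c_2\sqrt N}.\tag{6}$$

*These lower bounds remain true if the class is restricted to $C=1$ and nonrandom $B$.*

*Proof.* See Appendix B for (a) and Appendix E for (b). ∎

**Remark 2.** Fix $\rho\le\rho_0$ and consider a binary treatment with $N\ge N_0$. If $V=0$, the minimax risk is $O(n^{-1/2})$ when $N$ exceeds a large multiple of $(\ln n)^2$. It is not $O(n^{-1/2})$ when $N$ is below a small multiple of $(\ln n)^2$. If $V>0$ is fixed, the minimax risk is $O(n^{-1/2})$ if and only if $N/\sqrt n$ is bounded away from zero.

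### C. Debiasing case-crossover scores

For a candidate parameter $\theta$, define the subject's clock by

$$U_\theta(t)=\int_0^te^{\theta'X_s}\,ds.$$

We compare the value of $X$ at the event with its values in earlier control windows, whose lengths are measured on this clock. Let $\gamma_0\ge34$ be a constant to be fixed in Proposition 2, and put

$$H=2\kappa h,\qquad\Gamma=\gamma_0/\rho,\qquad d=\lfloor(700\kappa\Gamma H)^{-1/2}\rfloor.\tag{7}$$

Thus $d=\lfloor c_1\sqrt N\rfloor$ with $c_1=(1400\kappa^2\gamma_0)^{-1/2}$. We use $d+2$ window lengths and their extrapolation weights,

$$\mathcal L=\{H,\ \Gamma H/2\}\cup\{\Gamma Hj^2:1\le j\le d\},\qquad\beta_\ell=\prod_{\ell'\in\mathcal L\setminus\{\ell\}}\frac{\ell'}{\ell'-\ell}.$$

With the probability density $m(v)=4\max(1-v,0)^3$ on $[0,\infty)$, set

$$k(v)=\sum_{\ell\in\mathcal L}\frac{\beta_\ell}{\ell}\,m(v/\ell).$$

Finally, let $w$ be the continuous function that equals $1$ on $[1/8,3/4]$, vanishes outside $[1/16,7/8]$, and is linear on the two remaining intervals.

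**Definition 1 (debiased score and estimator).** *The score is*

$$\phi(D;\theta)=\mathbf 1\{T\le C\}\left\{w(T)X_T-\int_0^Tk\big(U_\theta(T)-U_\theta(t)\big)\,w(t)X_t\,e^{\theta'X_t}\,dt\right\}.\tag{8}$$

*The estimator $\widehat\theta$ is a measurable minimizer of $\|\widehat{\mathrm E}\,\phi(D;\theta)\|$ over $\Theta$, where $\widehat{\mathrm E}$ is the average over subjects.*

**Proposition 2 (small bias and global separation).** *There are positive constants $\gamma_0,N_0,c_3,c_4$, depending only on $R$, with the following properties. Let $N\ge N_0$ and $\omega=H(V+e^{-d})$. Under Assumptions 1 and 2,*

$$\|\mathrm E\,\phi(D;\theta^*)\|\le c_3\omega.\tag{9}$$

*Under Assumptions 1–3, every $\theta\in\Theta$ satisfies*

$$(\theta^*-\theta)'\,\mathrm E\,\phi(D;\theta)\ge c_4\rho\|\theta-\theta^*\|^2-c_3\omega\|\theta-\theta^*\|.\tag{10}$$

*Proof.* See Appendix A. ∎

**Remark 3-1.** The idea is clearest for $V=0$. On the true clock, the event has conditional density $Ze^{-Zu}$ whatever the treatment path. Away from $u=0$, this function is analytic with bounds uniform in $Z$, so it can be extrapolated with error of order $e^{-d}$. On a wrong clock, the density jumps at each switch, and the shortest window detects these jumps. Quadratic spacing keeps the total weight of all the other windows small, so that they cannot cancel this signal. The follow-up period has room for about $\sqrt N$ such windows.

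**Proposition 3 (asymptotic normality).** *Consider a sequence of processes in $\mathcal P(\rho,h_n,V_n)$ with $\rho$ fixed and $\theta^*$ bounded away from the boundary of $\Theta$. Put $N_n=\rho/h_n$ and suppose that*

$$\sqrt n\,\big(V_n/N_n+e^{-c_1\sqrt{N_n}}\big)\to0.\tag{11}$$

*Then $\widehat\Sigma^{-1/2}(\widehat\theta-\theta^*)\overset d\to\mathrm{Normal}(0,I_p)$, where*

$$\widehat\Sigma=\frac1n\widehat J^{-1}\,\widehat{\mathrm E}\big[\phi(D;\widehat\theta)\phi(D;\widehat\theta)'\big]\,(\widehat J^{-1})',\qquad\widehat J=-\widehat{\mathrm E}\,\partial_\theta\phi(D;\widehat\theta).\tag{12}$$

*Proof.* See Appendix B. ∎

**Remark 3-2.** An observed bounded offset $o_t$ may be added to the exponents in Eq. (1), in the clock and in Eq. (8). The proofs of Propositions 1(a), 2 and 3 then hold with $\kappa=\exp(R+\sup|o_t|)$, and with constants depending on this $\kappa$. For example, the offset may be a kernel estimate of slowly changing covariate effects, computed as in Ref. [1] from an independent sample. Assumption 2 then concerns only the part of the log-hazard that this estimate misses.

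### D. Extension to smooth baseline hazards

A smooth baseline hazard causes an error proportional to the size of the effect.

**Assumption 4 (analytic drift).** *We have $C=1$. Almost surely, $B$ extends to a holomorphic function on the disc $\{|\zeta|<2\kappa\}$ that is bounded there by $V\le1$.*

By Cauchy's inequality, Assumption 4 implies Assumption 2. The function $B$ may differ among subjects. Linear and Gaussian-kernel effects of age and date, as used in Ref. [1], are entire functions. They are covered whenever they meet the stated bound.

**Proposition 4 (relative error under analytic drift).** *Under Assumptions 1, 3 and 4, with $N\ge N_0$, Eq. (5) and Proposition 3 hold with $V$ replaced by $V\|\theta^*\|$ in Eqs. (5) and (11).*

*Proof.* See Appendix B. ∎

**Remark 4.** Under these assumptions, fix $\rho$ and let $N$ exceed a large multiple of $(\ln n)^2$. Then Proposition 4 gives asymptotic normality whenever $\theta^*=O(n^{-1/2})$. The hypothesis $\theta^*=0$ can therefore be tested at the parametric rate without knowing the baseline hazards.

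### E. Estimation algorithm

**Step 1: Choice of windows.** Specify $h$ and $\rho$ and compute Eq. (7). The empirical version of Eq. (2) provides a check of this choice. Our results treat $h$ and $\rho$ as fixed in advance.

**Step 2: Estimation.** Minimize the norm of the average of Eq. (8). Only the histories of cases are needed, and no nuisance parameter is estimated.

**Step 3: Uncertainty.** Under the conditions of Proposition 3, use Eq. (12). Alternatively, use the confidence set

$$\{\theta\in\Theta:\|\widehat{\mathrm E}\,\phi(D;\theta)\|\le c_3\omega+3(n\alpha)^{-1/2}\}.$$

Since $\|\phi\|\le3$ (Appendix B), Eq. (9) and Chebyshev's inequality give coverage at least $1-\alpha$ for every $n$. This coverage does not require Assumption 3.

## III. Results of Explicit Constructions

In this section $X=A$ is binary, $A_0=0$ and $C=1$. We take $h\le1/8$, $\rho\le\rho_0=10^{-6}$ and $N=\rho/h\ge1$. Both constructions introduce confounding through the following device.

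**Lemma 1 (confounding by martingales).** *Let $\mathsf P$ be a distribution of treatment paths. For $z$ in a finite set, let $W_z$ be nonnegative $\mathsf P$-martingales with $\sum_zW_z(0)=1$. Give $(Z,A)$ the distribution $\Pr(Z=z,\ A\in da)=W_z(1)\,\mathsf P(da)$. Suppose that type $z$ has a hazard $\lambda_z(t)$ adapted to the treatment history, and put $S_z(t)=\exp(-\int_0^t\lambda_z)$. Then the distribution of $D$ depends only on $\mathsf P$ and on*

$$\sum_zW_z(t)\lambda_z(t)S_z(t)\quad(0\le t\le1)\qquad\text{and}\qquad\sum_zW_z(1)S_z(1).\tag{13}$$

*Proof.* For bounded measurable $F$,

$$\mathrm EF(D)=\sum_z\mathrm E_{\mathsf P}\Big[W_z(1)\Big\{\int_0^1F(t,1,A_{[0,t]})\lambda_z(t)S_z(t)\,dt+F(1,0,A_{[0,1]})S_z(1)\Big\}\Big].$$

Conditioning on $A_{[0,t]}$ replaces $W_z(1)$ by $W_z(t)$ inside the integral. ∎

Constant martingales correspond to treatment that is independent of the frailty.

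### A. Construction result 1: Confounding without a baseline hazard

**Proposition 5.** *There are two processes in $\mathcal P(\rho,h,0)$ that have the same distribution of $D$ and the following properties. In the first, the treatment path is independent of the frailty and $\theta^*\ge e^{-c_2\sqrt N}$, where $c_2$ is an absolute constant. In the second, $\theta^*=0$.*

*Proof.* See Appendix C. ∎

We add a linear memory term to the switching intensity, in the spirit of Hawkes processes [20]. The term is chosen so that the influence of a switch on the later event density is exactly a sum of $O(\sqrt N)$ exponentials. Each exponential can then be attributed to the depletion of a small latent subgroup.

### B. Construction result 2: Confounding hidden by a baseline hazard

**Proposition 6.** *Let $V\in(0,1]$ and $\theta_0\in(0,\ln2]$. There are two processes in $\mathcal P(\rho,h,V)$ that satisfy Assumption 4, have the same distribution of $D$, and have the following properties. The first has $Z=1$, $B=0$ and $\theta^*=\theta_0+\varepsilon$, where $\varepsilon\gtrsim\theta_0V/N$. The second has a binary frailty, a baseline hazard common to all subjects, and $\theta^*=\theta_0$.*

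*Proof.* See Appendix D. ∎

The first process follows the time-homogeneous model of Ref. [1] exactly, so no diagnostic can reveal the confounding in the second. Proposition 6 also shows that the term $V\|\theta^*\|/N$ in Proposition 4 cannot be improved in general.

## IV. Discussion

Proposition 1 gives a quantitative reason to do without an unspecified baseline hazard. When treatment is switched often and there is no drift or dropout, time-invariant confounding leaves only an ambiguity that is exponentially small in $\sqrt N$. This holds without a model for the frailty or for treatment, so the identifiability and singularity problems of fitted latent-variable models do not arise. The same result shows how demanding the premise is. Even an analytic baseline hazard shared by all subjects restores an ambiguity of order $1/N$ in the size of a nonzero effect.

Several limitations remain. The method concerns intermittent treatments and is uninformative about a treatment given once. It assumes a common hazard ratio and a multiplicative frailty. A confounder that fluctuates as often as the treatment, such as an unrecorded acute symptom, will usually violate Assumption 2.

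The lower bounds are worst-case statements. They use a small subgroup with zero frailty and, in Proposition 5, small subgroups with frailty up to order $\sqrt N$. Known bounds on the frailty could therefore change the rate. We have not determined the best constant in the exponent or the best dependence on $\rho$. Our constants are conservative, and we have not studied the numerical performance of the estimator.

## Appendix

**Table I. Mathematical notation**

| Symbol | Description |
|---|---|
| $a'$, $\lVert a\rVert$ | Transpose and Euclidean norm of a vector |
| $\dot F$, $\ddot F$, $F^{(j)}$, $\partial F$ | Derivatives of a function of one variable |
| $\lVert F\rVert_1$ | Integral of the absolute value of $F$ over its domain |
| $\lVert F\rVert_{\mathrm{BV}}$ | Supremum norm plus total variation; this norm is submultiplicative |
| $(F*G)(t)$ | The convolution $\int_0^tF(t-s)G(s)\,ds$ |
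| $c$ | A positive constant that may change between occurrences |

### Appendix A: Proof of Proposition 2

We treat two cases together. Under Assumption 2, put $V_*=V$ and $b_0=0$. Under Assumption 4, put $V_*=V\|\theta^*\|$ and let $b_0$ be the holomorphic extension of $B$. We prove Eqs. (9) and (10) with $\omega=H(V_*+e^{-d})$. The implied constants in this appendix depend only on $R$, and in particular not on $\gamma_0$. We take $N_0$ large enough that $d\ge1$.

**Step 1: The control windows.** The weights $\beta_\ell$ are the Lagrange basis polynomials for the nodes $\mathcal L$, evaluated at zero. Hence $\sum_\ell\beta_\ell=1$. We have

$$\prod_{1\le i\le d,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(d!)^2}{(d-j)!\,(d+j)!}\le2,\qquad\prod_{i\ge1}\frac{i^2}{i^2-1/2}=\frac{\pi/\sqrt2}{\sin(\pi/\sqrt2)}<3.$$

Including the factors from the remaining nodes gives

$$|\beta_{\Gamma Hj^2}|\le\frac2{(\Gamma j^2-1)(2j^2-1)}\le\frac4{\Gamma j^4},\qquad|\beta_{\Gamma H/2}|\le\frac3{\Gamma/2-1}\le\frac{12}\Gamma.$$

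It follows that $|\beta_H-1|\le\sum_{\ell\ne H}|\beta_\ell|\le17/\Gamma$. With $k_0(v)=m(v/H)/H$, we obtain

$$\int k=1,\qquad\|k-k_0\|_1\le\frac{34}\Gamma,\qquad\int v|k|\,dv\le15H,\qquad\int\big(|k|+v|\dot k|+v^2|\ddot k|\big)\,dv\lesssim1.\tag{A1}$$

The kernel $k$ is supported on $[0,L]$, where $L=\Gamma Hd^2\le1/(700\kappa)$. Define

$$(\mathcal TF)(s)=F(s)-\int k(v)F(s+v)\,dv=\int_0^1m(r)\Big\{F(s)-\sum_\ell\beta_\ell F(s+r\ell)\Big\}\,dr.$$

The weights do not change when all nodes are multiplied by $r$. For smooth $F$, the remainder formula for Lagrange interpolation therefore gives

$$|\mathcal TF(s)|\le\frac{HL^{d+1}}{(d+2)!}\sup_{[s,s+L]}|F^{(d+2)}|.\tag{A2}$$

**Step 2: The expected score on the clock.** Fix $\theta\in\Theta$, put $\varepsilon=\theta^*-\theta$, and condition on $(Z,X,B,C)$. The clock $U=U_\theta$ has speed in $[1/\kappa,\kappa]$. Let $t(u)$ be its inverse, and write

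$$x(u)=X_{t(u)},\qquad\widetilde w(u)=w(t(u)),\qquad b(u)=B_{t(u)},\qquad y(u)=\varepsilon'x(u).$$

On $\{T\le C\}$, the variable $U(T)$ has conditional sub-density $e^yq$, where

$$q(u)=\mathbf 1\{t(u)\le C\}\,e^{b(u)}G(u),\qquad G(u)=Z\exp\Big(-Z\int_0^ue^{y+b}\Big).$$

Put $\mathcal I_0=[U(1/16),U(7/8)]$ and $\mathcal I=[U(1/16),U(1)]$. Then $\widetilde w$ vanishes outside $\mathcal I_0$, and

$$\mathcal I_0+[0,L]\subset\mathcal I\subset[1/(16\kappa),\kappa].$$

The integral in Eq. (8) equals $\int k(v)(\widetilde wx)(U(T)-v)\,dv$, where $\widetilde wx$ is zero at negative arguments. Fubini's theorem gives

$$\mathrm E\,\phi(D;\theta)=\mathrm E\int_{\mathcal I_0}\widetilde w\,x\,\mathcal T(e^yq)\,ds.\tag{A3}$$

Below, BV norms are taken on $\mathcal I$. For $0\le v\le L$, we have

$$\int_{\mathcal I_0}|F(s+v)-F(s)|\,ds\le v\|F\|_{\mathrm{BV}},\qquad\text{and hence}\qquad\int_{\mathcal I_0}|\mathcal TF|\le15H\|F\|_{\mathrm{BV}}.\tag{A4}$$

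**Step 3: The bias.** Let $G_0(u)=Z\exp(-Z\int_0^ue^{b_0})$ and $q_0=e^{b_0}G_0$. For $s\in\mathcal I$ and complex $\zeta$ with $|\zeta-s|\le1/(240\kappa)$,

$$\operatorname{Re}\int_0^\zeta e^{b_0}\ge\frac1{16e\kappa}-\frac e{240\kappa}\ge\frac1{100\kappa}.$$

Thus $|q_0(\zeta)|\le eZe^{-Z/(100\kappa)}\lesssim1$, uniformly in $Z$. Since $240\kappa L\le1/e$, Cauchy's inequality and Eq. (A2) give

$$\sup_{\mathcal I_0}|\mathcal Tq_0|\lesssim He^{-d}.\tag{A5}$$

Next we compare $q$ with $q_0$. Let $\delta$ be the sum of $\|\varepsilon\|$ and the total variation of $b-b_0$ on $[0,U(1)]$. Under Assumption 2, $\delta\le\|\varepsilon\|+V$. Under Assumption 4, the derivative of $b-b_0$ is almost everywhere

$$\dot b_0(t(u))\,e^{-\theta'x(u)}-\dot b_0(u).$$

On $[0,\kappa]$, Cauchy's inequality gives $|\dot b_0|+|\ddot b_0|\lesssim V$. We also have $|t(u)-u|+|e^{-\theta'x(u)}-1|\lesssim\|\theta\|$. The derivative is therefore $O(V\|\theta\|)$. In both cases,

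$$\delta\lesssim\|\varepsilon\|+V_*.$$

Since $b(0)=b_0(0)=0$, the integrands defining $G$ and $G_0$ differ by $O(\delta)$, and so do their integrals. On $\mathcal I$, both integrals are bounded below by a positive constant. The functions $Z^je^{-cZ}$, $j\le3$, are bounded. The mean value theorem then gives, almost everywhere on $\mathcal I$,

$$|G|+|\dot G|\lesssim1,\qquad|G-G_0|+|\dot G-\dot G_0|\lesssim\delta.$$

Moreover, $\|e^b\|_{\mathrm{BV}}+\|e^{b_0}\|_{\mathrm{BV}}\lesssim1$ and $\|e^b-e^{b_0}\|_{\mathrm{BV}}\lesssim\delta$. The indicator in $q$ differs from $1$ by a function of BV norm at most $2\cdot\mathbf 1\{C<1\}$. Consequently,

$$\|q\|_{\mathrm{BV}}\lesssim1,\qquad\mathrm E\|q-q_0\|_{\mathrm{BV}}\lesssim\|\varepsilon\|+V_*.$$

Combining this with Eqs. (A4) and (A5), we get

$$\mathrm E\int_{\mathcal I_0}|\mathcal Tq|\lesssim\omega+H\|\varepsilon\|.\tag{A6}$$

At $\theta=\theta^*$ we have $y=0$, so Eqs. (A3) and (A6) prove Eq. (9).

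**Step 4: The separation.** Let $\chi(r)$ be either $e^r-1$ or $r$. For a nonrandom vector $a$ with $\|a\|\le2R$, put $\eta=a'x$. We claim that

$$\mathrm E\int_{\mathcal I_0}\widetilde w\,\eta\,\mathcal T\big(\chi(\eta)q\big)\,ds\ge\Big\{\frac\rho{8\kappa^6}-c\big(\Gamma^{-1}+H\big)\Big\}\|a\|^2.\tag{A7}$$

By Eq. (A1), replacing $k$ by $k_0$ changes the left-hand side by $O(\|a\|^2/\Gamma)$. By Eq. (A4), subsequently replacing $q(s)$ by $q(s+v)$ changes it by $O(H\|a\|^2)$. What remains is

$$\mathrm E\int k_0(v)\int F_v(s)\,\eta(s)\big\{\chi(\eta(s))-\chi(\eta(s+v))\big\}\,ds\,dv,$$

where $F_v(s)=\widetilde w(s)q(s+v)$ on $\mathcal I_0$ and $F_v=0$ elsewhere. This function is nonnegative, and its total variation on $\mathbf R$ is $O(1)$.

Put $\Psi(r)=\int_0^r\tau\dot\chi(\tau)\,d\tau$. Since $\dot\chi\ge\kappa^{-2}$ on $[-2R,2R]$, any $r$ and $\tilde r$ in this interval satisfy

$$\begin{aligned}r\{\chi(r)-\chi(\tilde r)\}&=\Psi(r)-\Psi(\tilde r)+\int_{\tilde r}^r(r-\tau)\dot\chi(\tau)\,d\tau\\&\ge\Psi(r)-\Psi(\tilde r)+\frac{(r-\tilde r)^2}{2\kappa^2}.\end{aligned}$$

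The terms involving $\Psi$ nearly cancel along every path:

$$\Big|\int F_v(s)\{\Psi(\eta(s))-\Psi(\eta(s+v))\}\,ds\Big|=\Big|\int_{\mathcal I}\{F_v(s)-F_v(s-v)\}\Psi(\eta(s))\,ds\Big|\lesssim v\|a\|^2.$$

As $k_0$ is supported on $[0,H]$, they contribute $O(H\|a\|^2)$.

For the squared term, we use $q\ge\kappa^{-2}e^yq$ and return to the original time scale:

$$\begin{aligned}&\mathrm E\iint k_0(v)F_v(s)\{\eta(s+v)-\eta(s)\}^2\,ds\,dv\\&\qquad\ge\kappa^{-2}\,\mathrm E\Big[\mathbf 1\{T\le C\}\int_0^Tk_0\big(U(T)-U(t)\big)\,w(t)\{a'(X_T-X_t)\}^2e^{\theta'X_t}\,dt\Big].\end{aligned}$$

If $T\in[1/4,3/4]$ and $t\in[T-h,T]$, then $w(t)=1$ and $U(T)-U(t)\le H/2$. For such $t$, the factor $k_0$ is at least $1/(2H)=1/(4\kappa h)$. The right-hand side is therefore at least $a'\Delta(h)a/(4\kappa^4)$. This proves Eq. (A7).

Finally, write $e^yq=(e^y-1)q+q$ in Eq. (A3) and multiply by $\varepsilon'$. Equations (A6) and (A7), with $a=\varepsilon$, give

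$$\varepsilon'\,\mathrm E\,\phi(D;\theta)\ge\Big\{\frac\rho{8\kappa^6}-c\big(\Gamma^{-1}+H\big)\Big\}\|\varepsilon\|^2-c\,\omega\|\varepsilon\|.$$

Here $\Gamma^{-1}+H=\rho(1/\gamma_0+2\kappa/N)$. Choose $\gamma_0$ and then $N_0$ so large that the expressions in braces here and in Eq. (A7) are at least $c_4\rho$, with $c_4=1/(16\kappa^6)$. This proves Eq. (10). ∎

### Appendix B: Proofs of Propositions 1(a), 3 and 4

Equation (10) implies that, for every $\theta\in\Theta$,

$$\|\theta-\theta^*\|\lesssim\frac{\|\mathrm E\,\phi(D;\theta)\|+\omega}\rho,\qquad\text{where}\qquad\frac\omega\rho\lesssim\frac{V_*+e^{-c_1\sqrt N}}N.\tag{B1}$$

**The identified set.** Take $V_*=V$. If $\theta\in\Theta_I$, apply Eq. (9) to a process with parameter $\theta$ and the same distribution of $D$. This gives $\|\mathrm E\,\phi(D;\theta)\|\le c_3\omega$, and Eq. (4) follows from Eq. (B1).

**The estimation error.** Put $v=U_\theta(T)-U_\theta(t)$. Its first and second derivatives with respect to $\theta$ have norm at most $v$. Differentiate Eq. (8) under the integral, and then change variables from $t$ to $v$. Equation (A1) shows that, for every $D$ and $\theta$,

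$$\|\phi\|\le1+\|k\|_1\le3,\qquad\|\partial_\theta\phi\|+\|\partial_\theta^2\phi\|\lesssim1.\tag{B2}$$

For a uniformly bounded class of functions that is uniformly Lipschitz in a parameter ranging over a bounded subset of $\mathbf R^p$, the expected supremum of the centered empirical mean is $O(n^{-1/2})$. The constant depends only on these bounds and on $p$ (Ref. [21], Example 19.7 and Corollary 19.35). Thus

$$r_n=\sup_{\theta\in\Theta}\|(\widehat{\mathrm E}-\mathrm E)\phi(D;\theta)\|\qquad\text{satisfies}\qquad\mathrm Er_n\lesssim n^{-1/2}.$$

By the definition of $\widehat\theta$ and Eq. (9), the norm of $\mathrm E\,\phi(D;\theta)$ at $\theta=\widehat\theta$ is at most $2r_n+c_3\omega$. Equation (B1) now proves Eq. (5), with $V_*$ in place of $V$.

**Asymptotic normality.** Assume Eq. (11) with $V_*$ in place of $V$. Then $\sqrt n\,\omega\to0$ and $\widehat\theta-\theta^*=O_p(n^{-1/2})$.

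Put $J=-\mathrm E\,\partial_\theta\phi(D;\theta^*)$. For a unit vector $a$, apply Eq. (10) at $\theta=\theta^*-\sqrt\omega\,a$ and expand using Eqs. (9) and (B2). This gives $a'Ja\ge c_4\rho-O(\sqrt\omega)$. Hence $J$ and $J^{-1}$ are bounded for large $n$.

The variance of the score is also nondegenerate. The calculation leading to Eq. (A3), followed by Eq. (A7) with $\theta=\theta^*$ and $\chi(r)=r$, gives

$$\mathrm E\big[\mathbf 1\{T\le C\}\,(a'X_T)\,a'\phi(D;\theta^*)\big]=\mathrm E\int_{\mathcal I_0}\widetilde w\,\eta\,\mathcal T(\eta q)\,ds\ge c_4\rho.$$

By the Cauchy–Schwarz inequality and Eq. (9), the variance of $a'\phi(D;\theta^*)$ is at least $(c_4\rho)^2-o(1)$.

Consider a sphere of small fixed radius around $\theta^*$, contained in $\Theta$. With probability tending to one, Eq. (10) gives $(\theta^*-\theta)'\widehat{\mathrm E}\,\phi(D;\theta)>0$ everywhere on this sphere. Brouwer's theorem then provides a zero of the empirical score inside the sphere, so the minimizer $\widehat\theta$ is also a zero. Taylor's theorem and Eq. (B2) yield

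$$\sqrt n(\widehat\theta-\theta^*)=J^{-1}\sqrt n\,(\widehat{\mathrm E}-\mathrm E)\phi(D;\theta^*)+o_p(1).$$

The summands are bounded, so the Lindeberg central limit theorem applies along every subsequence on which $J$ and the variance converge. By Eq. (B2), the two empirical matrices in Eq. (12) consistently estimate $J$ and this variance. This proves Proposition 3. The case $V_*=V\|\theta^*\|$ proves Proposition 4. ∎

### Appendix C: Proof of Proposition 5

In Appendices C–E, put $\nu=50000N$. In each construction, we verify for the unconfounded process that the switching intensity lies in $[\nu/2,11\nu]$, and that the event density given the treatment path is at least $1/2000$. Since $11\nu h\le1$, Eq. (3) then gives

$$\Delta(h)\ge\frac{\nu h}{16000e}\ge\rho.$$

Assumption 3 thus holds for that process and for any other with the same distribution of $D$. All constants in the present appendix are absolute.

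**Lemma 2 (a response function with few exponentials).** *For every $\nu\ge1$, there are a positive integer $d_\nu\le c\sqrt\nu$, real numbers $a_1,\dots,a_{d_\nu}$ with $\sum_j|a_j|\le e^{c\sqrt\nu}$, and a continuous function $\gamma$ on $[0,1]$ with $\|\gamma\|_1\le\nu/2$, such that $K(t)=\sum_ja_je^{-jt}$ satisfies*

$$K(0)=1,\qquad\dot K=-2\nu K-\gamma*K\quad\text{on }[0,1].\tag{C1}$$

*Proof.* The function $\Phi(x)=\sin\sqrt{6x}/\sqrt{6x}=1-x+O(x^2)$ is entire and satisfies $|\Phi(x)|\le e^{\sqrt{6|x|}}$. On $[0,\infty)$, its first two derivatives are bounded, and $|\Phi(x)|\le(1+c_0x)^{-1/2}$ for some $c_0>0$. The last bound follows from the expansion at zero, the inequality $|\Phi(x)|<1$ for $x>0$, and the decay at infinity.

As the integer $i$ tends to infinity, $\Phi_i(s)=\Phi(s/i)^i$ and its derivatives converge locally uniformly to $e^{-s}$ and its derivatives. For $i\ge8$ and $s\ge0$,

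$$|\Phi_i|+|\dot\Phi_i|+|\ddot\Phi_i|\le c\,|\Phi(s/i)|^{i-2}\le c\,(1+c_0s/i)^{-i/4}\le c\,(1+c_0s/8)^{-2}.$$

By dominated convergence, we can fix $i$, independently of $\nu$, such that $\int_0^\infty|(\partial+1)^2\Phi_i|\le1/20$. The entire function $K_*(t)=\Phi_i(2\nu t)$ then satisfies

$$K_*(0)=1,\qquad\dot K_*(0)=-2\nu,\qquad\int_0^1|(\partial+2\nu)^2K_*|\le\frac\nu{10},\qquad|K_*(t)|\le e^{c\sqrt{\nu|t|}}.$$

The function $F(x)=K_*(-\ln(1-x))/(1-x)$ is holomorphic in the unit disc and is bounded by $e^{c\sqrt\nu}$ on $|x|\le0.9$. Let $\widetilde F$ be its Taylor polynomial of degree $d_\nu-1\ge1$, and put

$$K(t)=e^{-t}\widetilde F(1-e^{-t}).$$

This function has the required form, with $K(0)=1$ and $\dot K(0)=-2\nu$.

On $|x|\le0.8$, we have $|F-\widetilde F|\le e^{c\sqrt\nu}(8/9)^{d_\nu}$. Since $0\le1-e^{-t}<0.7$ on $[0,1]$, Cauchy's inequality gives

$$\int_0^1|(\partial+2\nu)^2(K-K_*)|\le\nu^2e^{c\sqrt\nu}(8/9)^{d_\nu}.$$

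We make this at most $\nu/10$ by taking $d_\nu$ to be a large multiple of $\sqrt\nu$, rounded up. The $j$th Taylor coefficient of $F$ is at most $e^{c\sqrt\nu}(10/9)^j$ in absolute value. Expanding $(1-e^{-t})^j$ therefore shows that $\sum_j|a_j|\le e^{c\sqrt\nu}$.

On $[0,1]$, put $K_1=(\partial+2\nu)K$ and $K_2=(\partial+2\nu)K_1$. Then $\|K_2\|_1\le\nu/5$. Since $K_1(0)=0$, the function $K_1$ is the convolution of $K_2$ with $e^{-2\nu t}$, so $\|K_1\|_1\le1/10$. The Neumann series provides a continuous solution of

$$\gamma+\gamma*K_1=-K_2,\qquad\|\gamma\|_1\le\frac{\nu/5}{1-1/10}\le\frac\nu2.$$

The function $K_1+\gamma*K$ vanishes at zero, and applying $\partial+2\nu$ to it gives $K_2+\gamma+\gamma*K_1=0$. It therefore vanishes identically, which is Eq. (C1). ∎

**The frailty in the first process.** Put $z_*=10^{-3}$. Give each $j\in\{0,\dots,d_\nu\}$ the probability $\pi_j=z_*^2/(d_\nu+1)^4$, and give $z_*$ the remaining probability $\pi_{z_*}$. Define

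$$S(u)=\sum_z\pi_ze^{-zu},\qquad g=-\dot S,\qquad g_2=g(2).$$

We have $g_2\ge0.98z_*$. On $[0,2]$, both $|\dot g|$ and $|\ddot g|$ are at most $2z_*^2\le g_2/100$, and hence $g_2\le g\le1.02g_2$.

Write $\sigma_t=2A_t-1$ and let $0<\varepsilon\le1/3$. In the first process, the type $z$ is independent of the treatment path and has hazard $z(1+\varepsilon\sigma_t)$. This is Eq. (1) with frailty $(1-\varepsilon)z$, with $B=0$, and with

$$\theta^*=\ln\frac{1+\varepsilon}{1-\varepsilon}\in[2\varepsilon,1].$$

Put $u_t=\int_0^t(1+\varepsilon\sigma_s)\,ds$. For this process, the two quantities in Eq. (13) are

$$g(u_t)(1+\varepsilon\sigma_t)\qquad\text{and}\qquad S(u_1).\tag{C2}$$

The first is the event density given the treatment path, and it exceeds $1/2000$.

**The treatment in the first process.** Define the following functions of the treatment history:

$$G_t=g(u_t),\qquad Q_t=\frac{g(u_t)-g(t)}\varepsilon,\qquad Y_t=G_t\sigma_t+Q_t.$$

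Since $|u_t-t|\le\varepsilon$, the bounds on $g$ give

$$|Q|\le0.01g_2,\qquad|\dot G|\le0.02g_2,\qquad|\dot Q|\le0.02g_2,\qquad|Y|\le1.03g_2,$$

where dots denote right derivatives. Set

$$\mu_t=-\frac{2\nu Y_t+(\gamma*Y)(t)+\dot G_t\sigma_t+\dot Q_t}{G_t}.$$

Along every path,

$$|\mu_t+2\nu\sigma_t|\le0.02\nu+0.515\nu+0.04\le\nu.$$

Thus $-\sigma_t\mu_t/2\in[\nu/2,3\nu/2]$. Let $\mathsf P$ be the distribution of the treatment process whose switching intensity is the left limit of this quantity. As the intensity is bounded, the process can be constructed one switch at a time.

Under $\mathsf P$, the process $M_t=\sigma_t-\sigma_0-\int_0^t\mu_s\,ds$ is a martingale. The definition of $\mu$ gives

$$dY_t=-\{2\nu Y_t+(\gamma*Y)(t)\}\,dt+G_t\,dM_t.\tag{C3}$$

For $0\le j\le d_\nu$, define the martingales

$$\Xi_j(t)=Y_0+\int_0^te^{js}G_s\,dM_s.$$

All integrals here are pathwise Stieltjes integrals. By Eq. (C1) and Fubini's theorem, $Y_0K(t)+\int_0^tK(t-s)G_s\,dM_s$ solves Eq. (C3) with the same initial value and the same driving term $G\,dM$. Gronwall's inequality shows that the two solutions coincide. Therefore

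$$Y_t=\sum_{j=1}^{d_\nu}a_je^{-jt}\Xi_j(t).\tag{C4}$$

Integration by parts in Eq. (C3) also gives

$$\Xi_j(t)=e^{jt}Y_t+\int_0^te^{js}\{(2\nu-j)Y_s+(\gamma*Y)(s)\}\,ds.$$

Hence $|\Xi_j|\le e^{d_\nu}(1+3\nu+d_\nu)$ on every path, however many switches it has.

**The second process.** Define

$$W_{z_*}=\pi_{z_*},\qquad W_j=\pi_j+\varepsilon\frac{a_j}j\,\Xi_j\quad(1\le j\le d_\nu),\qquad W_0=\pi_0-\varepsilon\Big(\sum_{j=1}^{d_\nu}\frac{a_j}j\Big)\Xi_0.$$

Take $\varepsilon=e^{-c\sqrt\nu}$ with a sufficiently large absolute constant $c$. By Lemma 2 and the bound on $\Xi_j$, all these martingales are positive. Their initial values sum to one, because every $\Xi_j(0)$ equals $Y_0$.

Apply Lemma 1, giving type $z$ the constant hazard $z$. This defines a process with $\theta^*=0$ and $B=0$. By Eq. (C4),

$$\sum_zze^{-zt}W_z(t)=g(t)+\varepsilon Y_t=g(u_t)(1+\varepsilon\sigma_t).$$

In the differential of $\sum_ze^{-zt}W_z(t)$, the terms containing $dM_t$ cancel by the definition of $W_0$. The remainder is $-g(u_t)\,du_t$. Consequently,

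$$\sum_ze^{-zt}W_z(t)=S(u_t).$$

Both quantities in Eq. (13) thus agree with Eq. (C2), and the two processes have the same distribution of $D$. Their parameters differ by at least $2\varepsilon\ge e^{-c_2\sqrt N}$. ∎

### Appendix D: Proof of Proposition 6

Put $r=e^{\theta_0}\in(1,2]$ and $\delta=Ve^{-3\kappa}/14$. Define $\psi$, $y$ and $\varepsilon$ by

$$\psi(t)=1-\delta e^{(1+r)t/2},\qquad y=\frac{1-\psi}\psi,\qquad e^\varepsilon-1=\frac{(r-1)\delta}{4\nu}.$$

On $[0,1]$, we have $\delta\le y\le5\delta$ and $\dot\psi/\psi=-(1+r)y/2$. Also, $\varepsilon\gtrsim\theta_0V/N$ and $\theta_0+\varepsilon\le1$.

Let $\mathsf P$ be the distribution of the Markov treatment process that leaves state $a\in\{0,1\}$ with intensity $\alpha_a(t)$, where

$$\alpha_0=2\nu y/\delta,\qquad\alpha_1=e^\varepsilon(2\nu y/\delta-r).$$

Both intensities lie in $[\nu,11\nu]$, and

$$\alpha_0(e^\varepsilon-1)=\frac{(r-1)y}2,\qquad\alpha_1(1-e^{-\varepsilon})=\frac{(r-1)y}2-r(e^\varepsilon-1).$$

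The functions $\psi_a=e^{\varepsilon a}\psi$ take values in $(0,1)$ and satisfy

$$\dot\psi_a+\alpha_a(\psi_{1-a}-\psi_a)+(re^\varepsilon)^a(1-\psi_a)=0\qquad(a=0,1).\tag{D1}$$

Indeed, after division by $\psi_a$, the left-hand side for $a=0$ is

$$-\frac{(1+r)y}2+\frac{(r-1)y}2+y=0,$$

and for $a=1$ it is

$$-\frac{(1+r)y}2-\frac{(r-1)y}2+r(e^\varepsilon-1)+r(1+y)-re^\varepsilon=0.$$

**The first process** has treatment distribution $\mathsf P$ and hazard $(re^\varepsilon)^{A_t}$. Write

$$S_t=\exp\Big(-\int_0^t(re^\varepsilon)^{A_s}\,ds\Big).$$

The quantities in Eq. (13) are $(re^\varepsilon)^{A_t}S_t$ and $S_1$. The first is at least $e^{-e}>1/2000$.

**The second process** has parameter $\theta_0$, frailty values $0$ and $z=1/\psi(0)$, and $B_t=\ln\{\psi(0)/\psi(t)\}$. On $|\zeta|<2\kappa$, we have $|\delta e^{(1+r)\zeta/2}|\le V/14$. Hence $B$ is holomorphic and bounded by $V$ there, so Assumption 4 holds. Type $z$ has hazard $r^{A_t}/\psi(t)$. Put

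$$W_0(t)=\{1-\psi_{A_t}(t)\}S_t,\qquad W_z(t)=\psi_{A_t}(t)\,S_t\exp\Big(\int_0^t\frac{r^{A_s}}{\psi(s)}\,ds\Big).$$

Under $\mathsf P$, the drift of each of these processes is a multiple of the left-hand side of Eq. (D1). They are therefore bounded positive martingales, and their initial values sum to one. Substitution in Eq. (13) again gives $(re^\varepsilon)^{A_t}S_t$ and $S_1$. Lemma 1 completes the proof. ∎

### Appendix E: Proof of Proposition 1(b)

Propositions 5 and 6, the latter with $\theta_0=\ln2$ when $V>0$, provide pairs of processes in $\mathcal P(\rho,h,V)$ with identical observed distributions. For at least one pair, the parameters differ by at least a constant multiple of $V/N+e^{-c_2\sqrt N}$. This proves the claim about $\Theta_I$. By the triangle inequality, every estimator has expected error at least half this difference under one member of the pair.

For the remaining term, take $Z=1$, $B=0$, $C=1$ and a treatment with constant switching intensity $\nu$. Consider the parameters $0$ and $\theta_n=1/(2\sqrt n)$. Both processes belong to the class, by the criterion at the beginning of Appendix C. The Kullback–Leibler divergence for one subject is

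$$\mathrm E_{\theta^*=0}\int_0^{T\wedge1}A_t\,(e^{\theta_n}-1-\theta_n)\,dt\le\theta_n^2.$$

For $n$ subjects, it is at most $1/4$. By Pinsker's inequality, the total variation distance between the two sample distributions is less than $1/2$. The two expected errors of any estimator therefore sum to at least $\theta_n/2$.

Combining the lower bounds proves Eq. (6). Every process used has $C=1$ and a nonrandom $B$. ∎
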